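# Adaptive importance sampling with minimal path sets and ideal coherent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance functions that count the damaged minimal path sets of a coherent system have been proposed for the simulation of piecewise deterministic Markov processes. This paper asks for which systems path sets can give a bounded relative error. We assume that components fail one at a time at rates known up to a constant factor, that repair rates are bounded, and that the grace period is shorter than the mission.

When the logarithm of the importance function is a nonnegatively weighted count, we find the number of trajectories needed by a suitably initialized cross-entropy method, with a matching lower bound for every adaptation rule in this family. This number is bounded over all failure rates if and only if the path sets form an *ideal clutter*, as they do for two-terminal networks. The characterization survives any nondecreasing transformation of the weighted count, provided that spare components may be added in parallel. We also compute the best variance exponent of the unweighted count. On a reduced spent fuel pool with failure rates of order $\varepsilon$, its cross-entropy optimum has variance at least $e^{c/\varepsilon}$.

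## 1. Introduction

A simulation-based reliability study must estimate a very small probability from few runs of an expensive model. For a piecewise deterministic Markov process (PDMP), the zero-variance importance sampler tilts the jump rates with the committor function [7]. Chennetier, Chraibi, Dutfoy and Garnier [5] replace the committor by a parametric importance function (IF) read from the fault tree, and tune it by cross-entropy (CE). Their most successful IF is an increasing function of the number of minimal path sets (MPS) that contain a broken component. Their central limit theorem concerns a fixed model and does not say how its variance compares with the failure probability. We therefore ask: *for which systems does an IF built on damaged path sets keep the relative error bounded as the components become more reliable?*

Bounded relative error is known for several nonadaptive samplers. These include failure biasing [13, 20] and zero-variance approximations based on the most probable trajectories or cuts [15, 16]. Nakayama [18] gave necessary and sufficient conditions on a given change of measure. Those works do not determine for which systems a fault tree family contains a good sampler, or whether CE finds it. When CE is run over all transition matrices of a Markov chain, its optimum has zero variance [19], but in a restricted family it need not minimize the variance [3]. The high-dimensional analysis of CE in [2] treats Gaussian families and probabilities bounded away from zero.

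We borrow three ideas. Disjoint path sets are a classical source of reliability bounds and sampling plans [8, 12]. Our upper bounds on likelihood ratios follow the subsolution principle of Dupuis and Wang [11]. Our lower bounds on sample sizes use truncation, as in Chatterjee and Diaconis [4]. The link between the efficiency of an IF and Lehman's ideal clutters [9, 17] is, to our knowledge, new.

**Contribution.** All results assume Hypothesis 1.1 below.

- We give each MPS its own weight. In this family, the sample complexity of the recycling algorithm of [5], suitably initialized, is an explicit quantity $\Gamma$ up to constants, and no adaptation rule improves on it. The constants do not depend on the rarity of the event. For bounded total failure rate and bounded cut order (section 2.1), they do not depend on the number of components either.
- $\Gamma$ is bounded over all failure rates exactly when the system is ideal.
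- A nondecreasing transformation of the weights cannot remove this obstruction once parallel spares are allowed.
- We find the best variance exponent of the unweighted count of [5] on every coherent system.

**Structure.** The rest of section 1 describes the model. Section 2 introduces ideal systems and the families of IFs. Section 3 states the main results, and section 4 draws practical consequences. Section 5 treats series/parallel systems and the spent fuel pool, and section 6 concludes. The proofs are in the appendix.

### 1.1. Modeling highly reliable hybrid systems

**Coherent system.** The components are $1,\dots,d$. The MPS $I_1,\dots,I_m$, with $m\ge1$, are nonempty sets of components, none of which contains another. A set $S$ *damages* $I_j$ if it meets $I_j$. It is a *cut set* if it damages every MPS. Minimal cut sets are abbreviated MCS.

**Process.** Let $(Z_t)$ be a nonexplosive PDMP with law $\pi_0$, and let $S(z)$ be the set of broken components in state $z$. The mission duration is the unit of time. We write $\sigma$ for the time of system failure and $\mathcal D=\{\sigma\le1\}$. Trajectories are stopped at $\min(\sigma,1)$, so no biasing takes place after the failure.

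**Hypothesis 1.1 (Assumptions on the PDMP).** There exist $p\in(0,1]^d$, $\gamma\in(0,1]$, $\mu\ge0$ and $g\in[0,1)$ with the following properties.

1. $S(Z_0)=\emptyset$, and $S(Z_t)$ changes only at spontaneous jumps, by one component at a time.
2. Component $i$ breaks or is repaired with intensity $\lambda^{(i)}(z)$. We have $\gamma p_i\le\lambda^{(i)}(z)\le p_i$ if $i\notin S(z)$, and $\lambda^{(i)}(z)\le\mu$ if $i\in S(z)$.
3. On $\mathcal D$, the set $S(Z_\sigma)$ is a cut set.
4. If $S(Z_t)$ stays equal to a cut set from time $s$ on, the system fails by time $s+g$.

The rates may depend on the physical variables. Reconfigurations and boundary jumps that leave $S$ unchanged are allowed. We put
$$a_i=\log\frac1{p_i},\qquad \Lambda=\sum_ip_i,\qquad p(K)=\prod_{i\in K}p_i,\qquad \bar P=\sum_{K\ \mathrm{MCS}}p(K).$$

**Objective.** We estimate $P=\pi_0(\mathcal D)$. Two functionals of a faulty trajectory will be needed: the time $T$ of the first component failure, and the cumulated repair intensity
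$$R=\int_0^\sigma\sum_{i\in S(Z_t)}\lambda^{(i)}(Z_t)\,dt .$$

### 1.2. Importance sampling with mode-dependent importance functions

Let $f$ be a real function on sets of components with $f(\emptyset)=0$. The instrumental law $q_f$ that [5] associates with $e^f$ multiplies $\lambda^{(i)}(z)$ by $e^{f(S\triangle\{i\})-f(S)}$, where $S=S(z)$. We also call $f$ itself an IF. The trajectory densities of [7] give the weight
$$w_f:=\mathbf 1_{\mathcal D}\frac{d\pi_0}{dq_f}=\mathbf 1_{\mathcal D}\exp\Big(-f(S(Z_\sigma))+\int_0^\sigma H_f(Z_t)\,dt\Big),\tag{1.1}$$
where
$$H_f(z)=\sum_i\lambda^{(i)}(z)\big(e^{f(S\triangle\{i\})-f(S)}-1\big).$$
The relative second moment is $M(f)=\mathbb E_{q_f}[w_f^2]/P^2=\mathbb E_{\pi_0}[w_f]/P^2$. The zero-variance law is $q_{\rm opt}=\pi_0(\cdot\mid\mathcal D)$.

An *adaptation rule* chooses an IF $f_n$ from the first $n-1$ trajectories, possibly with full knowledge of the model, and draws $\mathcal Z_n\sim q_{f_n}$. Its estimator is
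$$\widehat P_N=\frac1N\sum_{n\le N}w_{f_n}(\mathcal Z_n).\tag{1.2}$$

## 2. Importance functions built on path sets

### 2.1. Packings, fractional cuts and ideal systems

For $\theta\in\mathbb R_+^m$, let $|\theta|=\sum_j\theta_j$, and let $\theta[i]=\sum_{j:\,i\in I_j}\theta_j$ be the *load* of component $i$. For capacities $b\in\mathbb R_+^d$, define the packing and cut values
$$\nu(b)=\max\{|\theta|:\theta\ge0,\ \theta[i]\le b_i\text{ for all }i\},\qquad \tau(b)=\min_{K\ \mathrm{MCS}}\sum_{i\in K}b_i .$$
The polyhedron of *fractional cuts* is $Q=\{y\in\mathbb R_+^d:\sum_{i\in I_j}y_i\ge1\text{ for all }j\}$. Linear programming duality gives
$$|\theta|\le\sum_iy_i\,\theta[i]\quad(\theta\ge0,\ y\in Q),\qquad \nu(b)=\min_{y\in Q}b\cdot y,\tag{2.1}$$
and the minimum is attained at a vertex.

The vertices of $Q$ lie in $[0,1]^d$ and include the indicator vectors of the MCS. The *cut order* $k$ is the largest coordinate sum of a vertex. Thus $|K|\le k\le d$ for every MCS $K$.

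**Definition 2.1 (Ideal system [9, 17]).** The system is *ideal* if every vertex of $Q$ is the indicator vector of an MCS.

Equivalently, $\nu(b)=\tau(b)$ for all $b\ge0$, or, by continuity, for all $b$ with positive coordinates. In an ideal system, $k$ is the largest size of an MCS.

**Examples.** By the max-flow min-cut theorem, two-terminal networks are ideal. They may be directed or undirected and may contain perfectly reliable links. This covers all series/parallel systems. The two-out-of-three system is not ideal, since $\nu(\mathbf 1)=3/2$ and $\tau(\mathbf 1)=2$. Recognizing ideal systems from their MPS is co-NP-complete [10].

### 2.2. Parametric families of importance functions

**Linear path set IFs.** For $\theta\in\mathbb R_+^m$, let
$$f_\theta(S)=\sum_j\theta_j\mathbf 1_{S\cap I_j\ne\emptyset},$$
and write $q_\theta$ and $w_\theta$ for its law and weight. These IFs satisfy
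$$0\le f_\theta(S\cup\{i\})-f_\theta(S)\le f_\theta(\{i\})=\theta[i],\qquad f_\theta=|\theta|\text{ on cut sets}.\tag{2.2}$$

**General path set IFs.** These are the functions $F\circ f_v$, where $v\in\mathbb R_+^m$ and $F$ is nondecreasing with $F(0)=0$.

**Unweighted count.** Let $\beta=f_{\mathbf 1}$ be the number of damaged MPS. The MPS-based family of [5, section 2.2] is $F\circ\beta$ with $F(n)=(\vartheta_1+\dots+\vartheta_n)^2$. Nonnegative parameters $\vartheta$ give exactly the nondecreasing $F$.

**The cost of a system.** Define
$$A(\theta)=\sum_ip_i\big(e^{\theta[i]}-1\big),\qquad \Psi(\theta)=A(\theta)-|\theta|,\qquad B=\min_{\theta\ge0}e^{\Psi(\theta)},\qquad \Gamma=\frac B{\bar P}.$$
The function $\Psi$ is convex. It is coercive because $|\theta|\le\sum_i\theta[i]$, so the minimum exists. The number $\Gamma$ depends only on the MPS and on $p$.

## 3. Algorithm and efficiency

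### 3.1. Estimation procedure

For a probability measure $\rho$ on $\mathcal D$, put
$$\mathrm{CE}_\rho(\theta)=\int\log w_\theta\,d\rho .$$
A *fit to $\rho$* is any $\theta\in\mathbb R_+^m$ with $\mathrm{CE}_\rho(\theta)\le1+\inf\mathrm{CE}_\rho$. For $\rho=q_{\rm opt}$, the objective equals $\mathrm{KL}(q_{\rm opt}\|q_\theta)+\log P$.

**Sequential algorithm.** We apply the recycling scheme of [5, section 3.1] to the linear family. Fix $\theta^{(1)}$ and batch sizes $n_1,\dots,n_L\ge1$, and let $N_\ell=n_1+\dots+n_\ell$. Iteration $\ell$ has two phases.

1. **Simulation.** Draw $n_\ell$ independent trajectories from $q_{\theta^{(\ell)}}$.
2. **Optimization.** Let $\rho_\ell$ give each of the $N_\ell$ trajectories drawn so far a mass proportional to its weight. Let $\theta^{(\ell+1)}$ be a measurably chosen fit to $\rho_\ell$. If no failure has been seen, keep $\theta^{(\ell)}$.

The output is the estimator (1.2) with $N=N_L$. No compactness constraint is placed on $\theta$.

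### 3.2. Sample complexity of the linear family

In this subsection, $c$ and $C$ denote positive constants that depend only on $\gamma$, $\mu$, $g$ and on upper bounds for $\Lambda$ and $k$. Since $\Lambda,k\le d$, they are uniform in $p$ for any given system.

**Theorem 3.1 (One cross-entropy step).** *Assume Hypothesis 1.1.*

1. *Every $\theta\ge0$ satisfies $M(f_\theta)\ge c\,\Gamma$.*
2. *If $\Psi(\theta)\le\log B+\Delta$, then $w_\theta\le e^\Delta B$ and $M(f_\theta)\le Ce^\Delta\Gamma$.*
3. *Let $\rho$ be any probability measure on $\mathcal D$ with $s:=\frac\gamma2\int T\,d\rho>0$, and let $r=\int R\,d\rho$. Then $\mathrm{CE}_\rho$ attains its minimum, and every fit $\theta$ to $\rho$ satisfies*
$$\Psi(\theta)\le\log B+\Delta(s,r),\qquad \Delta(s,r)=\frac{1+r+k\log(1/s)}s .$$
4. *Every fit to $q_{\rm opt}$ satisfies $M(f_\theta)\le C\,\Gamma$.*

In item 3, $\rho$ need not resemble $q_{\rm opt}$. It may be a single faulty trajectory through an improbable cut set. As long as $1/T$ and $R$ are bounded on that trajectory, the fit has the smallest possible second moment in the family, up to a constant. This holds even if there are exponentially many parameters.

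**Theorem 3.2 (Sample complexity).** *Assume Hypothesis 1.1.*

1. *Suppose that $\Psi(\theta^{(1)})\le\log B+\Delta_1$. Then for every $\delta>0$, the sequential algorithm satisfies*
$$\mathbb P\big(|\widehat P_{N_L}-P|>\delta P\big)\le Ce^{\Delta_1}\,\Gamma\Big(\frac1{n_1}+\frac1{\delta^2N_L}\Big).$$
2. *Every adaptation rule that uses linear path set IFs satisfies*
$$\mathbb P\big(\widehat P_N\ge P/2\big)\le C\,(N/\Gamma)^{1/(k+1)} .$$

A budget of order $\Gamma$ is therefore necessary and sufficient for a fixed relative accuracy and confidence level. It remains to evaluate $\Gamma$.

**Theorem 3.3 (Cost and integrality gap).** *For every coherent system and every $p\in(0,1]^d$,*
$$e^{-\Lambda}d^{-k}\,e^{\tau(a)-\nu(a)}\le\Gamma\le e\,d^{k}\,e^{\tau(a)-\nu(a)} .$$
*If the system is ideal, then $\Gamma\le e^{k+1}d^{k-1}$ for all $p$. Otherwise $\sup_p\Gamma=\infty$.*

The exponent $k-1$ is sharp (Proposition 5.1).

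### 3.3. General path set importance functions

We now fix *orders* $\alpha\in(0,\infty)^d$. We consider any family of PDMPs satisfying Hypothesis 1.1 with $p_i=\varepsilon^{\alpha_i}$ and fixed $\gamma,\mu,g$, and we let $\varepsilon\to0$. IFs may depend on $\varepsilon$. Constants may now also depend on the system and on $\alpha$. The probability $P$ is of order $\varepsilon^{\tau(\alpha)}$ (Lemma A.1).

A class of IFs has *bounded relative error at $\alpha$* if the infimum of $M$ over the class stays bounded. For $x>0$, the class *needs $\varepsilon^{-x}$ trajectories* if both of the following hold:

- $M(f)\ge c\,\varepsilon^{-x}$ throughout the class.
- For every adaptation rule in the class and every $N=o(\varepsilon^{-x})$, the ratio $\widehat P_N/P$ does not converge to $1$ in probability.

By Theorems 3.1–3.3, the linear family needs $\varepsilon^{-(\tau(\alpha)-\nu(\alpha))}$ trajectories whenever $\nu(\alpha)<\tau(\alpha)$.

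For weights $v$, a *$v$-chain* is a sequence $(S_1,i_1),\dots,(S_n,i_n)$ in which no $S_r$ is a cut set, $i_r\notin S_r$, and
$$f_v(S_1)=0,\qquad f_v(S_{r+1})\le f_v(S_r\cup\{i_r\}),\qquad f_v(S_n\cup\{i_n\})=|v| .$$
Its cost is $\sum_r\alpha_{i_r}$, and $\kappa_v(\alpha)$ denotes the least cost. A chain pays for each failure, but may move for free to any state that the weights rank no higher. Breaking a cheapest MCS shows that $\kappa_v(\alpha)\le\tau(\alpha)$.

**Theorem 3.4 (Fixed weights).** *Fix $v\ne0$. The infimum over nondecreasing $F$ with $F(0)=0$ satisfies*
$$\inf_FM(F\circ f_v)=\varepsilon^{\kappa_v(\alpha)-\tau(\alpha)+o(1)} .$$
*It stays bounded if and only if $\kappa_v(\alpha)=\tau(\alpha)$.*

Taking $v=\mathbf 1$ gives the best exponent of the family of [5].

Optimizing both $v$ and $F$ sometimes helps. Consider the two-out-of-three system with $\alpha_1\le\alpha_2\le\alpha_3$, and give weights $1,1,2$ to $\{1,2\},\{1,3\},\{2,3\}$. A chain has at least two steps and cannot use component $1$ alone, so $\kappa_v=\alpha_1+\alpha_2=\tau$.

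This advantage disappears when redundancy is added. A *spare* is a new component placed in parallel with the whole system, so that it forms a new MPS by itself.

**Theorem 3.5 (Arbitrary weights and transformation).** *Suppose that $\nu(\alpha)<\nu'<\tau(\alpha)$. There exist an integer $n$ and $\alpha_0>0$ such that, on the system with $n$ spares of order $\alpha_0$, the class of all general path set IFs needs $\varepsilon^{-(\tau(\alpha)-\nu')}$ trajectories.*

Spares increase $\nu$ and $\tau$ by the same amount. The exponent in Theorem 3.5 can therefore be made arbitrarily close to that of the linear family.

**Corollary 3.6 (Characterization).** *For a coherent system, the following are equivalent.*

1. *The system is ideal.*
2. *Linear path set IFs have bounded relative error at every vector of orders.*
3. *After any number of spares is added, general path set IFs have bounded relative error at every vector of orders.*

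## 4. Implementation guidelines

**Initialization.** Minimizing $\Psi$ requires no simulation and gives $\Delta_1=0$ in Theorem 3.2. One can instead fit $\theta^{(1)}$ to a single trajectory written by hand, in which the components of any MCS break at equally spaced times in $(0,1-g]$ and are not repaired. Then $T\ge(1-g)/k$ and $R\le k\mu$, so $\Delta_1\le C$ by Theorem 3.1.

**Numerical optimization.** By (1.1), $\mathrm{CE}_\rho$ is an affine function plus a nonnegative combination of exponentials of linear forms. Each optimization phase is therefore convex.

**A certificate.** For every $\theta$, the computable number $e^{\Psi(\theta)}$ bounds all weights, including those of failure modes that have not been observed. It also bounds $P$.

**MPS decomposition.** A minimizer of $\Psi$ can be replaced by a basic optimal packing for its own loads. Hence $d$ path sets suffice to attain $B$. For a two-terminal network, they come from a convex-cost flow problem and a path decomposition, without listing all MPS.

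## 5. Test cases

The results of this section are analytical.

### 5.1. Series and parallel systems

**Proposition 5.1.**

1. *For $d/k$ parallel blocks of size $k$ connected in series, with $p_i=\varepsilon\le1/d$, we have $\Gamma\ge(d/k)^{k-1}$.*
2. *For an arbitrary coherent system, the unweighted count has bounded relative error at every $\alpha$ if and only if the system is a series system, that is, $m=1$.*
3. *Connect two parallel blocks of sizes $3$ and $4$ in series, with failure rates $\varepsilon$, no repair and $g=0$. In the componentwise family $f(S)=\sum_{i\in S}x_i$, $x\in\mathbb R^7$, the minimizer of $\mathrm{KL}(q_{\rm opt}\|q_f)$ has $M(f)\ge c\,\varepsilon^{-2}$.*

The system in item 3 is ideal, so CE over linear path set IFs has bounded relative error on it. Componentwise CE fails because it neglects the less probable block. A path set IF takes the same value on all cut sets, which prevents this.

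### 5.2. The spent fuel pool

The pool of [5] has three cooling lines. Line $l$ consists of three exchangers $\mathtt L_{1,l},\mathtt L_{2,l},\mathtt L_{3,l}$. It is powered by the common supply $\mathtt G_0$ or by its own generator $\mathtt G_l$. Every line can use the water source $\mathtt S_1$, and line 3 can also use $\mathtt S_2$. This gives eight MPS.

**The pool is ideal.** Represent each line by three arcs in series. The arc $\mathtt G_0$ leads from the origin to a node that perfect arcs join to the entry of each line. The arc $\mathtt G_l$ leads from the origin to the entry of line $l$. Perfect arcs lead from the three exits to a node from which the arc $\mathtt S_1$ reaches the destination. Finally, the arc $\mathtt S_2$ leads from the exit of line 3 to the destination.

The directed paths of this network are the eight MPS. The linear family therefore has bounded relative error on the pool for all failure rates. The same holds for the *reduced pool*, which has a single water source that never fails, 13 components and six MPS.

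**Proposition 5.2 (The unweighted count on the pool).**

1. *If $\alpha=\mathbf 1$, the unweighted count has bounded relative error on the pool.*
2. *If the two sources have order $2$ and the other components have order $1$, it needs $\varepsilon^{-1}$ trajectories.*
3. *On the reduced pool with $\alpha=\mathbf 1$, the infimum of $\mathrm{KL}(q_{\rm opt}\|q_{F\circ\beta})$ over nondecreasing $F$ stays bounded. Whenever $F=F_\varepsilon$ keeps this divergence bounded, the weight has variance at least $e^{c/\varepsilon}$ for small $\varepsilon$.*

*The lower bounds in items 2 and 3 hold even if $F$ is not monotone.*

Item 1 is consistent with the experiments of [5]. It holds because the smallest cut sets of the pool have only two elements.

In item 3, the variance at the CE optimum diverges, whereas crude Monte Carlo has variance of order $\varepsilon^3$. The variance at the CE optimum is the one that appears in the central limit theorem of [5]. Sampling from this optimum is nevertheless consistent for any $N\to\infty$, because the divergence is bounded [1, Lemma 3].

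## 6. Conclusion

Under Hypothesis 1.1, the efficiency of path set IFs is governed by a packing problem.

1. In the linear family, CE attains the optimal sample complexity $\Gamma$ up to constants.
2. $\Gamma$ is bounded over all failure rates exactly for ideal systems. The same boundary holds for general path set IFs when spares are allowed.
3. The unweighted count is governed by the chain cost $\kappa_{\mathbf 1}$, and it can fail on ideal systems.

**Extension to nonideal systems.** The obstruction can be removed by adding features. Let $Q'$ be the convex hull of the MCS indicator vectors plus $\mathbb R_+^d$. Write $Q'=\{y\ge0:\phi_j\cdot y\ge1\text{ for all }j\}$ with finitely many $\phi_j\ge0$. Truncating coordinates at $1$ preserves validity on $0/1$ vectors, so we may take $\phi_j\in[0,1]^d$. Set
$$f_\theta(S)=\sum_j\theta_j\min\Big(1,\sum_{i\in S}\phi_{ji}\Big),\qquad\theta[i]=\sum_j\theta_j\phi_{ji}.$$
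Then (2.1) holds with $Q'$ in place of $Q$, and (2.2) holds as well. These are the only properties of the family used to prove Theorems 3.1–3.3. Every coherent system thus has a family for which those theorems hold with $\Gamma\le e^{k+1}d^{k-1}$, where $k$ is the largest size of an MCS. This family may be expensive to compute.

**Limitations.** Our constants grow quickly with $k$, $\Lambda$ and $\mu$, and they do not predict numerical performance when repairs are fast. Common-cause failures and failures on demand are not covered. The lower bounds concern the estimator (1.2) with the stated IFs, and not importance sampling in general.

## Appendix A. Proofs

Constants follow the convention of section 3.2 in A.1–A.4, and that of section 3.3 in A.5–A.6.

### A.1. Scenarios and moment estimates

Construct the process under $\pi_0$ by thinning. Each component $i$ has independent unit-intensity Poisson processes of *failure marks* on $[0,1]\times[0,p_i]$ and of *repair marks* on $[0,1]\times[0,\mu]$. A mark $(t,u)$ of the type relevant to the current status of $i$ takes effect if $u\le\lambda^{(i)}(Z_{t-})$. Let $\xi_i$ be the number of failure marks of $i$.

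A *scenario* is a list $(i_1,\dots,i_n)$ of distinct components that forms a cut set, while no proper initial segment does. Put $h=(1-g)/(2n)$. The *scenario event* $E$ is the set of trajectories in which each $i_r$ breaks during $((2r-1)h,2rh]$ and no other failure or repair occurs.

By Hypothesis 1.1, $E\subset\mathcal D$. On $E$, the process spends a time at least $h$ in each proper initial segment, including $\emptyset$.

The event $E$ occurs if the only failure marks are one for each $i_r$, located in $((2r-1)h,2rh]\times[0,\gamma p_{i_r}]$, and these $n$ components have no repair marks. Hence
$$\pi_0(E)\ge e^{-\Lambda-n\mu}(\gamma h)^n\prod_rp_{i_r}.\tag{A.1}$$

**Lemma A.1.**

1. *There is an event $E_*\subset\mathcal D$ with $\pi_0(E_*)\ge c\bar P$ on which $T\ge c$ and $R\le C$.*
2. *$c\bar P\le P\le\bar P$.*
3. *$\pi_0(\mathcal D,\,T\le\eta)\le C\eta P$ for $\eta\in(0,1]$, and $\mathbb E_{\pi_0}[\mathbf 1_{\mathcal D}e^R]\le CP$.*

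*Proof.* Order each MCS arbitrarily, and let $E_*$ be the union of the resulting scenario events. They are disjoint and have $n\le k$. Thus (A.1) gives item 1 and the lower bound in item 2.

Next,
$$\mathbf 1_{\mathcal D}\le\sum_{K\ \mathrm{MCS}}\prod_{i\in K}\xi_i,$$
which gives $P\le\bar P$. By Mecke's formula [14], weighting the marks by $\prod_{i\in K}\xi_i/p(K)$ amounts to adding one independent uniform failure mark for each $i\in K$.

After this addition, a failure mark falls before time $\eta$ with probability at most $(\Lambda+k)\eta$. The mean of $\exp(\mu\sum_i\xi_i)$ becomes at most $\exp(\mu k+\Lambda(e^\mu-1))$. Since $R\le\mu\sum_i\xi_i$, summing over $K$ and using item 2 proves item 3. ∎

### A.2. Proof of Theorem 3.1

**Lemma A.2.** *For every $\theta\ge0$ and $s\in(0,1]$,*
$$\gamma TA(\theta)-|\theta|-R\le\log w_\theta\le\Psi(\theta)\quad\text{on }\mathcal D,\tag{A.2}$$
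$$sA(\theta)-|\theta|\ge\log B+k\log s.\tag{A.3}$$

*Proof.* Use (1.1) and (2.2). The terminal term is $-|\theta|$. The failure terms of $H_{f_\theta}$ are nonnegative and sum to at most $A(\theta)$. Before time $T$, they sum to at least $\gamma A(\theta)$. Each repair term lies in $[-\lambda^{(i)}(z),0]$. Since $T\le\sigma\le1$, this proves (A.2).

For (A.3), set $b_i=\log\big(1+s(e^{\theta[i]}-1)\big)$. Then $b_i\ge0$ and $b_i\ge\theta[i]+\log s$. Let $\theta'$ be an optimal packing for $b$, and let $y$ be an optimal vertex of $Q$. We have $A(\theta')\le sA(\theta)$ and, by (2.1),
$$|\theta'|=b\cdot y\ge\sum_iy_i\theta[i]+k\log s\ge|\theta|+k\log s .$$
Therefore $\log B\le\Psi(\theta')\le sA(\theta)-|\theta|-k\log s$. ∎

Taking $s=\gamma T$ gives a bound that is uniform in $\theta$:
$$w_\theta\ge B\,(\gamma T)^ke^{-R}\quad\text{on }\mathcal D.\tag{A.4}$$

*Item 1.* Integrating (A.4) over $E_*$ gives $\mathbb E_{\pi_0}[w_\theta]\ge cB\bar P$. Divide by $P^2\le\bar P^2$.

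*Item 2.* By (A.2), $w_\theta\le e^\Delta B$. Hence $M(f_\theta)\le e^\Delta B/P\le Ce^\Delta\Gamma$.

*Item 3.* Note that $s\le1/2$. By (A.2) and (A.3),
$$\mathrm{CE}_\rho(\theta)\ge2sA(\theta)-|\theta|-r\ge sA(\theta)+\log B+k\log s-r .$$
So the continuous function $\mathrm{CE}_\rho$ is coercive. Its minimum is at most $\log B$, because $\mathrm{CE}_\rho\le\Psi$.

Write $\Delta=\Delta(s,r)$. For a fit, the two inequalities above give $2sA(\theta)-|\theta|\le\log B+1+r$ and $A(\theta)\le\Delta$. Since $1+r\le s\Delta$,
$$\Psi(\theta)=\big(2sA(\theta)-|\theta|\big)+(1-2s)A(\theta)\le\log B+s\Delta+(1-2s)\Delta\le\log B+\Delta .$$

*Item 4.* For $\rho=q_{\rm opt}$, Lemma A.1 gives $s\ge c$ and $r\le C$. Apply items 3 and 2. ∎

### A.3. Proof of Theorem 3.2

*Item 1.* Both $R$ and $R^2$ are at most $e^R$. By Lemma A.1, there are constants $t_0\in(0,1]$ and $r_0\ge1$ with
$$\mathbb E_{\pi_0}[\mathbf 1_{\mathcal D}T]\ge t_0P,\qquad\mathbb E_{\pi_0}[\mathbf 1_{\mathcal D}\max(R,R^2)]\le r_0P .$$
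Call $\theta$ *good* if $\Psi(\theta)\le\log B+\Delta_*$, where $\Delta_*=\max\{\Delta_1,\Delta(\gamma t_0/6,3r_0)\}$.

Let $w_n$ be the weight of the $n$th trajectory. Let $\chi_n$ indicate that the parameters used for the first $n$ trajectories are all good. This indicator is known before $\mathcal Z_n$ is drawn. For $\varphi\in\{1,T,R\}$, the process
$$Y^\varphi_N=\sum_{n\le N}\chi_n\big(w_n\varphi(\mathcal Z_n)-\mathbb E_{\pi_0}[\mathbf 1_{\mathcal D}\varphi]\big)$$
is a martingale. For good $\theta$,
$$\mathbb E_{q_\theta}[w_\theta^2\varphi^2]=\mathbb E_{\pi_0}[w_\theta\varphi^2]\le e^{\Delta_*}Br_0P=:V\le Ce^{\Delta_1}\Gamma P^2 .$$
So each increment has second moment at most $V$.

For such a martingale, the Hájek–Rényi–Chow inequality [6] gives
$$\mathbb P\Big(\max_{n_1\le N\le N_L}\frac{|Y_N^\varphi|}N>x\Big)\le\frac V{x^2}\Big(\frac1{n_1}+\sum_{N>n_1}\frac1{N^2}\Big)\le\frac{2V}{n_1x^2}.$$
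Take $x=t_0P/2$. The three exceptional events have total probability at most $Ce^{\Delta_1}\Gamma/n_1$.

Outside these events, all parameters are good, by induction on $\ell$. The first is good by assumption. If $\theta^{(1)},\dots,\theta^{(\ell)}$ are good, then over the first $N_\ell$ trajectories:

- the average of $w$ lies in $[P/2,3P/2]$;
- the average of $wT$ is at least $t_0P/2$;
- the average of $wR$ is at most $3r_0P/2$.

Thus $\int T\,d\rho_\ell\ge t_0/3$ and $\int R\,d\rho_\ell\le3r_0$. Since $\Delta(s,r)$ decreases in $s$ and increases in $r$, Theorem 3.1 shows that $\theta^{(\ell+1)}$ is good.

When all parameters are good, $\widehat P_{N_L}-P=Y^1_{N_L}/N_L$. Chebyshev's inequality gives $\mathbb P(|Y^1_{N_L}|>\delta PN_L)\le V/(\delta^2P^2N_L)$, which completes item 1.

*Item 2.* We may assume $N\le\Gamma$. Let $\eta=(N/\Gamma)^{1/(k+1)}$. By (A.4) and Lemma A.1, for every $\theta$,
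$$q_\theta(\mathcal D,\,T>\eta)=\int_{\mathcal D\cap\{T>\eta\}}\frac{d\pi_0}{w_\theta}\le\frac{C}{\Gamma\eta^k}.$$
Except with probability $CN/(\Gamma\eta^k)=C\eta$, no trajectory falls in this event. In that case $\widehat P_N$ equals $N^{-1}\sum_nw_n\mathbf 1_{T(\mathcal Z_n)\le\eta}$.

This last variable has mean $\pi_0(\mathcal D,\,T\le\eta)\le C\eta P$. By Markov's inequality, it reaches $P/2$ with probability at most $C\eta$. ∎

### A.4. Proof of Theorem 3.3

Let $y\in Q$, and use the convention $0\log0=0$. Apply (2.1) and minimize $p_ie^u-y_iu$ over $u\in\mathbb R$ for each $i$. This gives
$$\log B\ge\sum_i\big(y_i-y_i\log y_i-a_iy_i\big)-\Lambda .\tag{A.5}$$
A vertex that is optimal for $a$ lies in $[0,1]^d$, so $\log B\ge-\nu(a)-\Lambda$.

Conversely, let $x\in(0,\infty)^d$ and $b_i=\max\{0,\log(x_i/p_i)\}$. An optimal packing for $b$ has $A\le\sum_ix_i$. Hence
$$\log B\le\sum_ix_i-\nu(b).\tag{A.6}$$
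For $x_i=1/d$, we have $b_i\ge a_i-\log d$, so (2.1) gives $\nu(b)\ge\nu(a)-k\log d$. Thus $B\le e\,d^ke^{-\nu(a)}$.

There are at most $d^k$ MCS, so $e^{-\tau(a)}\le\bar P\le d^ke^{-\tau(a)}$. The two-sided bound follows.

If the system is not ideal, choose $\alpha$ with positive coordinates and $\nu(\alpha)<\tau(\alpha)$. Then $\Gamma\to\infty$ along $p_i=\varepsilon^{\alpha_i}$.

If the system is ideal, take
$$x_i=\max\Big\{\frac1d,\ \sum_{K\ni i}\frac{p(K)}{\bar P}\Big\},$$
where the sum runs over the MCS. (It is the Fussell–Vesely importance of component $i$.) Then $\sum_ix_i\le1+k$.

For each MCS $K$, bound one factor of $\prod_{i\in K}x_i$ below by $p(K)/\bar P$ and the others by $1/d$. This gives $\sum_{i\in K}b_i\ge-\log(d^{k-1}\bar P)$. Since $\nu(b)=\tau(b)$, inequality (A.6) yields $B\le e^{k+1}d^{k-1}\bar P$. ∎

### A.5. Proofs of Theorems 3.4 and 3.5 and Corollary 3.6

Write $\omega=\log(1/\varepsilon)$, $\tau=\tau(\alpha)$ and $\nu=\nu(\alpha)$. Call a chain *dominant* if each $S_r$ is contained in a cut set of minimum cost.

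**Lemma A.3.** *Let $f=F\circ f_v$ be a general path set IF. Suppose that there is a $v$-chain of length at most $n_0$ and cost at most $\kappa$, and put*
$$\bar\lambda=\max\Big\{1,\ \max_rp_{i_r}e^{f(S_r\cup\{i_r\})-f(S_r)}\Big\}.$$
*The following hold with constants that may depend on $n_0$, but not on $v$, $F$ or $\varepsilon$.*

1. *$w_f\ge c\,\varepsilon^\kappa\bar\lambda^{-n_0}$ on $\mathcal D$.*
2. *$w_f\ge c\,\varepsilon^\kappa\bar\lambda^{-n_0}e^{c\bar\lambda}$ on some scenario event $E_f$.*
3. *If $\kappa<\tau$ and every IF in a class has such a chain that is dominant, then the class needs $\varepsilon^{-(\tau-\kappa)}$ trajectories.*

*Proof.* Monotonicity of $F$ gives $f(S_{r+1})\le f(S_r\cup\{i_r\})$, and is not used elsewhere. The value of $f$ on cut sets therefore satisfies
$$F(|v|)\le\sum_r\big(f(S_r\cup\{i_r\})-f(S_r)\big)\le\kappa\omega+n_0\log\bar\lambda .$$
Also $H_f\ge-d(1+\mu)$ everywhere. Now (1.1) gives item 1.

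Let $r$ attain the inner maximum in $\bar\lambda$. Whenever $S(z)=S_r$, we have $H_f(z)\ge\gamma(\bar\lambda-1)-d(1+\mu)$. Since $S_r$ is not a cut set, it is a proper initial segment of some scenario. On the corresponding event $E_f$, the process spends a time at least $(1-g)/(2d)$ in $S_r$. This proves item 2.

If the chain is dominant, choose this scenario to enumerate a cut set of minimum cost. Then $\pi_0(E_f)\ge c_0P$ for a constant $c_0>0$, by (A.1). The quantity $\bar\lambda^{-n_0}e^{c\bar\lambda}$ is bounded below, so $w_f\ge c\varepsilon^\kappa$ on $E_f$. Hence
$$M(f)\ge c\,\varepsilon^{\kappa-\tau},\qquad q_f(E_f)\le C\varepsilon^{\tau-\kappa}.$$

If $N=o(\varepsilon^{\kappa-\tau})$, then with probability tending to $1$ no $\mathcal Z_n$ lies in $E_{f_n}$. In that case $\widehat P_N$ equals $N^{-1}\sum_nw_n\mathbf 1_{\mathcal Z_n\notin E_{f_n}}$, a variable with mean at most $(1-c_0)P$. Markov's inequality gives
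$$\limsup_{\varepsilon\to0}\ \mathbb P\big(\widehat P_N\ge(1-c_0/2)P\big)\le\frac{1-c_0}{1-c_0/2}<1 .$$
This proves item 3. ∎

**Proof of Theorem 3.4.** For $0<x\le|v|$, let $\kappa(x)$ be the least cost of a chain whose last condition is relaxed to $f_v(S_n\cup\{i_n\})\ge x$. Put $\kappa(0)=0$. This function is nondecreasing, and $\kappa(|v|)=\kappa_v$.

If $S$ is not a cut set and $i\notin S$, appending the pair $(S,i)$ shows that
$$\kappa\big(f_v(S\cup\{i\})\big)\le\kappa\big(f_v(S)\big)+\alpha_i .$$
This inequality is trivial when $S$ is a cut set. For $F=\omega\,\kappa(\cdot)$, each failure term of $H_f$ is thus at most $1$, and each repair term is nonpositive. So $w_f\le e^d\varepsilon^{\kappa_v}$ and $M(f)\le C\varepsilon^{\kappa_v-\tau}$.

Conversely, apply Lemma A.3 to an arbitrary $F$ and a fixed optimal chain.

- If $\bar\lambda\le\omega^2$, item 1 gives $M(f)\ge c\,\omega^{-2n_0}\varepsilon^{\kappa_v-\tau}$.
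- If $\bar\lambda>\omega^2$, use item 2 with $\pi_0(E_f)\ge c\,\varepsilon^{\sum_i\alpha_i}$, which follows from (A.1). Then $M(f)\ge c\,\varepsilon^{C}e^{c\omega^2}$, which eventually exceeds every power of $1/\varepsilon$.

The lower bound follows in both cases. ∎

**Proof of Theorem 3.5.** Here $\nu$ and $\tau$ refer to the original system, and $K$ is one of its cut sets of cost $\tau$. Choose an integer $u$ so large that
$$\alpha_0:=\nu'/u<(\nu'/\nu-1)\min_i\alpha_i .$$
For each original component $i$, put $h_i=\lfloor\alpha_iu/\nu\rfloor$. Then $h_i\alpha_0>\alpha_i\nu'/\nu-\alpha_0>\alpha_i$. Choose $n\ge u$ such that
$$\Big\lfloor\frac{n-u}{h_i}\Big\rfloor(h_i\alpha_0-\alpha_i)\ge\tau\quad\text{for all }i.\tag{A.7}$$

In the extended system, $K$ together with all $n$ spares is a cut set of minimum cost $\tau+n\alpha_0$. By Lemma A.3, it suffices to find, for every $v$, a chain inside this set of length at most $2n+d$ and cost at most $\nu'+n\alpha_0$.

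Let $W$ be the total weight of the original MPS. Order the spares by weight, $v_{(1)}\ge\dots\ge v_{(n)}$.

*Case 1: $W\le v_{(1)}+\dots+v_{(u)}$.* Break the $u$ heaviest spares, at cost $u\alpha_0=\nu'$. Since $f_v(K)=W$, the chain may now move to $K$. Then break all $n$ spares. The total cost is $\nu'+n\alpha_0$.

*Case 2: $W>v_{(1)}+\dots+v_{(u)}$.* Apply (2.1) to the original system, with $y$ optimal for $\alpha$. It gives $W\le\nu\max_iv[i]/\alpha_i$. Some original component $i$ therefore has
$$v[i]\ge\alpha_iW/\nu\ge\alpha_iu\,v_{(u)}/\nu\ge h_iv_{(u)} .$$
From the $n-u$ lightest spares, form $\lfloor(n-u)/h_i\rfloor$ disjoint blocks of size $h_i$. Let $J_r$ be the union of the first $r$ blocks, with $J_0=\emptyset$. Then
$$f_v(J_{r+1})\le f_v(J_r)+h_iv_{(u)}\le f_v(J_r\cup\{i\}).$$
The pairs $(J_r,i)$ thus cross each block at cost $\alpha_i$ instead of $h_i\alpha_0$. From the union of the blocks, finish by breaking the remaining spares and the components of $K$. By (A.7), the total cost is at most $n\alpha_0$. ∎

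**Proof of Corollary 3.6.** Conditions 1 and 2 are equivalent by Theorems 3.1 and 3.3. A spare adds its capacity to both $\nu$ and $\tau$, so an ideal system remains ideal when spares are added. Hence 1 implies 3. Theorem 3.5 shows that 3 fails when 1 fails. ∎

### A.6. Proofs for the test cases

**Proof of Proposition 5.1.**

*Item 1.* Let $n=d/k$. Each MPS has $n$ elements, so the constant vector $y_i=1/n$ belongs to $Q$. As $\Lambda\le1\le k$, (A.5) gives $B\ge(n\varepsilon)^k$. Also $\bar P=n\varepsilon^k$.

*Item 2.* If $m=1$, the last step of every chain uses a component of the only MPS. So $\kappa_{\mathbf 1}=\tau$, and Theorem 3.4 applies.

If $m\ge2$, some MCS $K$ contains two distinct components $i,j$, which we label so that $\beta(\{j\})\le\beta(\{i\})$. Give order $1$ to $i$, order $2$ to the rest of $K$, and order $2d$ to all other components. Then $K$ is the cheapest cut set. Break $i$, move to $\{j\}$, and break the components of $K\setminus\{j\}$. This chain costs $\tau-1$, so the relative error is unbounded by Theorem 3.4.

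*Item 3.* Let $t_i$ be the time for which component $i$ works before $\sigma$. On $\mathcal D$,
$$\log w_f=\sum_i\big(-x_i\mathbf 1_{i\in S(Z_\sigma)}+\varepsilon(e^{x_i}-1)t_i\big).$$
The minimizer therefore satisfies $\varepsilon e^{x_i}=q_{\rm opt}(i\in S(Z_\sigma))/\mathbb E_{q_{\rm opt}}[t_i]$. The denominator is at least $\mathbb E_{q_{\rm opt}}[T]\ge c$.

For $i$ in the larger block, the event in the numerator requires at least four failures, while $P$ is of order $\varepsilon^3$. The numerator is thus at most $C\varepsilon$, and $e^{x_i}\le C$. Hence $w_f\ge c$ on a scenario event of the larger block. That event has probability at least $c\varepsilon^4$, so $M(f)\ge c\varepsilon^{-2}$. ∎

**Proof of Proposition 5.2.**

*Item 1.* No single component damages all MPS, and $\{\mathtt S_1,\mathtt S_2\}$ is a cut set. Hence $2\le\kappa_{\mathbf 1}\le\tau=2$, and Theorem 3.4 applies.

*Item 2.* The only cut sets of size two consist of $\mathtt S_1$ together with $\mathtt S_2$ or with an exchanger of line 3. Hence $\tau=3$, attained by $\{\mathtt L_{1,1},\mathtt L_{1,2},\mathtt L_{1,3}\}$. Moreover,
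$$\beta(\{\mathtt L_{1,3}\})=\beta(\{\mathtt L_{1,1},\mathtt L_{1,2}\})=4 .$$
So $(\emptyset,\mathtt L_{1,3})$, $(\{\mathtt L_{1,1},\mathtt L_{1,2}\},\mathtt L_{1,3})$ is a dominant chain of cost $2$. The two counts are equal, so Lemma A.3 applies without monotonicity of $F$.

*Item 3.* In the reduced pool, an exchanger damages two MPS, $\mathtt G_0$ damages three, and each other generator damages one. The smallest cut sets consist of one exchanger per line, so $P$ is of order $\varepsilon^3$.

To bound the infimum, take
$$(F(0),\dots,F(6))=\omega\,(0,1,1,1,2,2,3).$$
A failure increases $f=F\circ\beta$ by at most $2\omega$, so $H_f\le d/\varepsilon$ everywhere. From a subset of a smallest cut set, a failure increases $f$ by at most $\omega$, so $H_f\le d$ there.

A faulty trajectory visits only such subsets unless at least four distinct components break. That event has $q_{\rm opt}$-probability at most $C\varepsilon$. Hence $\mathbb E_{q_{\rm opt}}[\log w_f]\le-3\omega+C$, and the divergence $\mathbb E_{q_{\rm opt}}[\log w_f]-\log P$ is bounded.

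Now let $F$ be any function with $F(0)=0$. Put $x_0=F(3)-\omega$ and $x_j=F(2j)-F(2j-2)-\omega$ for $j=1,2,3$. The scenario $(\mathtt L_{1,1},\mathtt L_{1,2},\mathtt L_{1,3})$ has $q_{\rm opt}$-probability at least $c$. Along it, the tilted rate of the $j$th failure is at least $\gamma e^{x_j}$. In the state $\emptyset$, the tilted rate of $\mathtt G_0$ is at least $\gamma e^{x_0}$.

Using (1.1), the bound $H_f\ge-d(1+\mu)$ and the identity $F(6)=3\omega+x_1+x_2+x_3$, we obtain
$$\mathrm{KL}(q_{\rm opt}\|q_f)\ge ce^{x_0}+\sum_{j=1}^3\big(ce^{x_j}-x_j\big)-C .$$
If the left side is bounded, then $x_1,x_2,x_3$ are bounded and $x_0$ is bounded above. With constants depending on that bound,
$$F(6)\le3\omega+C,\qquad F(6)-F(3)\ge2\omega-C .$$

Finally, consider the scenario $(\mathtt G_1,\mathtt G_2,\mathtt G_3,\mathtt G_0)$, whose event has $\pi_0$-probability at least $c\varepsilon^4$. On it, the process spends a time at least $c$ in the set $\{\mathtt G_1,\mathtt G_2,\mathtt G_3\}$. There $\beta=3$, and the failure of $\mathtt G_0$ leads to $\beta=6$. Its tilted rate is therefore at least $c/\varepsilon$. By (1.1),
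$$\mathbb E_{q_f}[w_f^2]=\mathbb E_{\pi_0}[w_f]\ge c\,\varepsilon^7e^{c/\varepsilon}.$$
Subtracting $P^2$ and decreasing $c$ proves the claim. ∎
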